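# A Short Stability Proof for Diffusion Normalized Least Mean M-estimate Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work gives a short proof of the mean-square stability theorem of Yu, He, Yang, Wang and de Lamare for the diffusion normalized least mean M-estimate algorithm and its sparse variant. The error is measured in the root-mean-square norm, so the noise and the zero attractor can be split off before any square is expanded. What remains is one identity for an orthogonal projection and the convexity of a ball. The proof covers the whole step-size range and every value of the regularization parameter, whereas the original proof neglects the attractor. The same argument gives the theorem on the mean. We also show that, for the original update probability, the step-size condition need not hold uniformly in time, except at one step size where divergence can occur.

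## I. Introduction

In diffusion adaptation, each node of a network updates its estimate from local data and then averages it with the estimates of its neighbors [2]. For networks exposed to impulsive noise, Yu *et al.* [1] introduced the diffusion normalized least mean M-estimate (D-NLMM) algorithm, which discards large output errors. They also introduced a sparse variant (D-SNLMM) with a zero attractor. Their main stability result [1, Theorem 2] states that both algorithms are mean-square stable when $0<\mu_k<2/P_{u,k}(i)$. Here $\mu_k$ is the step size of node $k$, and $P_{u,k}(i)$ is the probability that this node updates at time $i$.

Existing proofs of such results work with squared errors. The proof in [1, Appendix A] follows Chen and Sayed [3], [4]. It derives an energy relation at each node, diagonalizes it, stacks the energies into an entrywise vector inequality, and takes an $\infty$-norm. Squaring couples the error with the attractor. For this reason the attractor terms are neglected in [1], and the proof is carried out for D-NLMM only. For sparse diffusion LMS, Di Lorenzo and Sayed [5] keep the attractor and use its boundedness. Their mean-square theorem requires the mean stability condition, a stable variance-recursion matrix, and small step sizes.

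These complications disappear when the triangle inequality is applied first. The tools we use for this are known:

- The projection identity is classical in the theory of normalized LMS [6].
- The convexity of the combination step is used in [3], [4], and Ying and Sayed [7, Appendix C] propagate a bound common to all nodes by induction.
- Minkowski's inequality is a standard way to bound stochastic recursions, for example in the analysis of Langevin sampling by Dalalyan and Karagulyan [8].

Our contributions are the following.

1) We prove the mean-square theorem for both algorithms from a single one-node inequality. No term is neglected. The proof needs no cross-moments, no prior analysis of the mean, and no network matrices.

2) We recover the theorem on the mean [1, Theorem 1] by changing the norm.

3) We determine what happens when the step-size condition holds at each instant but not uniformly in time.

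Section II recalls the algorithms, Section III contains the analysis, and Section IV concludes. A counterexample is given in Appendix A.

*Notations:* $\|\cdot\|_2$ is the Euclidean norm or the induced matrix norm. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$. For a random vector $\boldsymbol x$, we write $\|\boldsymbol x\|_{\rm rms}\triangleq(\mathrm E\{\|\boldsymbol x\|_2^2\})^{1/2}$. This is a norm, by Minkowski's inequality.

## II. Signal Model and D-SNLMM Algorithm

At time $i\ge0$, node $k\in\{1,\dots,N\}$ observes a regressor $\boldsymbol u_{k,i}\in\mathbb R^L$ and the scalar

$$d_k(i)=\boldsymbol u_{k,i}^{\rm T}\boldsymbol w^o+\theta_k(i)+\eta_k(i). \tag{1}$$

The vector $\boldsymbol w^o$ is unknown, and $\theta_k(i)$ is the background noise. The impulse $\eta_k(i)$ occurs with probability $p_k$, and then has variance $\sigma_{g,k}^2$.

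With $e_k(i)=d_k(i)-\boldsymbol u_{k,i}^{\rm T}\boldsymbol w_{k,i}$, the D-SNLMM algorithm is

$$\boldsymbol\psi_{k,i+1}=\boldsymbol w_{k,i}+\mu_k\frac{\boldsymbol u_{k,i}\,\varphi'(e_k(i))}{\|\boldsymbol u_{k,i}\|_2^2}-\mu_k\beta f(\boldsymbol w_{k,i}),\qquad \boldsymbol w_{k,i+1}=\sum_m c_{m,k}\boldsymbol\psi_{m,i+1}. \tag{2}$$

The weights satisfy $c_{m,k}\ge0$ and $\sum_m c_{m,k}=1$. The score $\varphi'(e)$ equals $e$ when $|e|$ is below a threshold $\xi_k$, and is zero otherwise. The regularization parameter is $\beta\ge0$, and $\beta=0$ gives D-NLMM.

For a fixed $\upsilon>0$, the attractor $f$ applies the map $x\mapsto\upsilon\,\mathrm{sign}(x)\max\{1-\upsilon|x|,0\}$ to each entry. We use only the bound

$$\|f(\boldsymbol w)\|_2\le\upsilon\sqrt L. \tag{3}$$

## III. Performance Analysis

Let $\widetilde{\boldsymbol w}_{k,i}\triangleq\boldsymbol w^o-\boldsymbol w_{k,i}$ and $\widetilde{\boldsymbol\psi}_{k,i}\triangleq\boldsymbol w^o-\boldsymbol\psi_{k,i}$. Before stating any theorem, Yu *et al.* model the threshold test in (2) by the deterministic update probability $P_{u,k}(i)\in(0,1]$. This gives the error recursion [1, (25b), (26)]

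$$\widetilde{\boldsymbol\psi}_{k,i+1}=(\boldsymbol I_L-a_k(i)\boldsymbol A_{k,i})\widetilde{\boldsymbol w}_{k,i}-a_k(i)\boldsymbol b_{k,i}+\mu_k\beta f(\boldsymbol w_{k,i}), \tag{4a}$$

$$\widetilde{\boldsymbol w}_{k,i+1}=\sum_m c_{m,k}\widetilde{\boldsymbol\psi}_{m,i+1}, \tag{4b}$$

where

$$a_k(i)\triangleq\mu_kP_{u,k}(i),\qquad \boldsymbol A_{k,i}\triangleq\frac{\boldsymbol u_{k,i}\boldsymbol u_{k,i}^{\rm T}}{\|\boldsymbol u_{k,i}\|_2^2},\qquad \boldsymbol b_{k,i}\triangleq\frac{\boldsymbol u_{k,i}\theta_k(i)}{\|\boldsymbol u_{k,i}\|_2^2}.$$

The theorems of [1], and those below, are statements about the model (4). The initial estimates may be any square-integrable random vectors. We use the following assumptions.

*Assumption 1:* The moments $\boldsymbol R_k\triangleq\mathrm E\{\boldsymbol u_{k,i}\boldsymbol u_{k,i}^{\rm T}\}$, $\bar{\boldsymbol A}_k\triangleq\mathrm E\{\boldsymbol A_{k,i}\}$ and $s_k^2\triangleq\mathrm E\{\|\boldsymbol u_{k,i}\|_2^{-2}\}$ are finite and do not depend on $i$. The matrix $\bar{\boldsymbol A}_k$ is positive definite.

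*Assumption 2:* The regressor $\boldsymbol u_{k,i}$ is independent of $\widetilde{\boldsymbol w}_{k,i}$.

*Assumption 3:* The noise $\theta_k(i)$ has mean zero and variance $\sigma_{\theta,k}^2>0$, and is independent of $\boldsymbol u_{k,i}$.

All of these are used in [1]. In particular, $s_k<\infty$ is invoked after (A.12) there, and its final inequality (A.13) requires $\lambda_{\min}(\bar{\boldsymbol A}_k)>0$. The latter is equivalent to $\lambda_{\min}(\boldsymbol R_k)>0$, since both quadratic forms vanish at $\boldsymbol x$ exactly when $\boldsymbol u_{k,i}^{\rm T}\boldsymbol x=0$ almost surely.

As in [1, (39), (A.12)], *mean stability* and *mean-square stability* mean that $\mathrm E\{\widetilde{\boldsymbol w}_{k,i}\}$ and $\mathrm E\{\|\widetilde{\boldsymbol w}_{k,i}\|_2^2\}$, respectively, remain bounded. A condition $0<a_k(i)<b$ holds *uniformly* if $0<\inf_i a_k(i)\le\sup_i a_k(i)<b$. This is the sense in which the step-size conditions are used in [1], whose proofs need a contraction factor bounded away from one. The non-uniform case is treated in Section III-C.

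The network enters only through the next lemma.

**Lemma 1.** *Let $\|\cdot\|$ be a seminorm on random vectors, let $0\le\rho<1$ and $D\ge0$, and put $r\triangleq\max_k\|\widetilde{\boldsymbol w}_{k,0}\|$. If*

$$\|\widetilde{\boldsymbol\psi}_{k,i+1}\|\le\rho\|\widetilde{\boldsymbol w}_{k,i}\|+D \tag{5}$$

*for all $k$ and $i$, then, for all $k$ and $i$,*

$$\|\widetilde{\boldsymbol w}_{k,i}\|\le\rho^i r+\frac{D}{1-\rho}. \tag{6}$$

*Proof:* The bound holds at $i=0$. If it holds at time $i$, then (5) puts every $\widetilde{\boldsymbol\psi}_{m,i+1}$ in the ball of radius $\rho^{i+1}r+D/(1-\rho)$ about zero. This ball is convex, so by (4b) it contains every $\widetilde{\boldsymbol w}_{k,i+1}$. ∎

### A. Mean Behavior

To state the bias formula, we stack the estimates into $\boldsymbol w_i\in\mathbb R^{NL}$. Let $\boldsymbol\Gamma_i$ and $\boldsymbol G$ be the matrices whose $(k,m)$-th blocks are $c_{m,k}(\boldsymbol I_L-a_m(i)\bar{\boldsymbol A}_m)$ and $c_{m,k}\mu_m\boldsymbol I_L$, respectively.

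**Theorem 1** ([1, Theorem 1]). *Suppose that*

$$0<\mu_k<\frac{2}{P_{u,k}(i)\,\lambda_{\max}(\bar{\boldsymbol A}_k)},\qquad k=1,\dots,N, \tag{7}$$

*holds uniformly. Then both algorithms are mean stable, and D-NLMM is asymptotically unbiased. In a steady state, that is, when all $P_{u,k}(i)$ and $\mathrm E\{f(\boldsymbol w_i)\}$ have limits, the mean converges to*

$$\mathrm E\{\boldsymbol w_\infty\}=\boldsymbol 1_N\otimes\boldsymbol w^o-\beta(\boldsymbol I_{NL}-\boldsymbol\Gamma_\infty)^{-1}\boldsymbol G\,\mathrm E\{f(\boldsymbol w_\infty)\}, \tag{8}$$

*where the subscript $\infty$ denotes the limit of the corresponding quantity.*

*Proof:* Taking expectations in (4a) gives

$$\mathrm E\{\widetilde{\boldsymbol\psi}_{k,i+1}\}=(\boldsymbol I_L-a_k(i)\bar{\boldsymbol A}_k)\,\mathrm E\{\widetilde{\boldsymbol w}_{k,i}\}+\mu_k\beta\,\mathrm E\{f(\boldsymbol w_{k,i})\}.$$

(Here the integrability of $\boldsymbol b_{k,i}$ suffices in place of $s_k<\infty$.) By (7), the eigenvalues of $a_k(i)\bar{\boldsymbol A}_k$ stay in a compact subset of $(0,2)$. Hence Lemma 1 applies to the seminorm $\|\mathrm E\{\cdot\}\|_2$, with

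$$\rho=\sup_{k,i}\|\boldsymbol I_L-a_k(i)\bar{\boldsymbol A}_k\|_2<1,\qquad D=\beta\sup_{k,i}\mu_k\|\mathrm E\{f(\boldsymbol w_{k,i})\}\|_2.$$

The constant $D$ is finite by (3) and vanishes when $\beta=0$. This proves mean stability and the unbiasedness of D-NLMM.

The stacked mean error obeys $\boldsymbol x_{i+1}=\boldsymbol\Gamma_i\boldsymbol x_i+\beta\boldsymbol G\,\mathrm E\{f(\boldsymbol w_i)\}$. Measure a stacked vector by the length of its longest block. Then each $\boldsymbol\Gamma_i$, and hence $\boldsymbol\Gamma_\infty$, has norm at most $\rho$. The limiting recursion therefore has a unique fixed point $\boldsymbol x_\infty$, and

$$\boldsymbol x_{i+1}-\boldsymbol x_\infty=\boldsymbol\Gamma_i(\boldsymbol x_i-\boldsymbol x_\infty)+o(1).$$

The upper limit $\ell$ of the norm of $\boldsymbol x_i-\boldsymbol x_\infty$ is finite and satisfies $\ell\le\rho\ell$. Thus $\ell=0$, which is (8). ∎

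### B. Mean-Square Behavior

We now prove the main theorem. The proof does not use Theorem 1.

**Theorem 2** ([1, Theorem 2]). *Suppose that*

$$0<\mu_k<\frac{2}{P_{u,k}(i)},\qquad k=1,\dots,N, \tag{9}$$

*holds uniformly. Then D-NLMM and D-SNLMM are mean-square stable, for every $\beta\ge0$ and all combination weights. More precisely, (6) holds in the norm $\|\cdot\|_{\rm rms}$, with*

$$\rho^2=1-\inf_{k,i}\,a_k(i)(2-a_k(i))\,\lambda_{\min}(\bar{\boldsymbol A}_k)\in[0,1),\qquad D=\max_k\mu_k\big(\sigma_{\theta,k}s_k+\beta\upsilon\sqrt L\big). \tag{10}$$

*Proof:* Fix $k$ and $i$, and abbreviate $a=a_k(i)$, $\boldsymbol A=\boldsymbol A_{k,i}$ and $\widetilde{\boldsymbol w}=\widetilde{\boldsymbol w}_{k,i}$. Since $\boldsymbol A$ is an orthogonal projection, $(\boldsymbol I_L-a\boldsymbol A)^2=\boldsymbol I_L-a(2-a)\boldsymbol A$. Assumption 2 then gives

$$\|(\boldsymbol I_L-a\boldsymbol A)\widetilde{\boldsymbol w}\|_{\rm rms}^2=\|\widetilde{\boldsymbol w}\|_{\rm rms}^2-a(2-a)\,\mathrm E\{\widetilde{\boldsymbol w}^{\rm T}\bar{\boldsymbol A}_k\widetilde{\boldsymbol w}\}\le\rho^2\|\widetilde{\boldsymbol w}\|_{\rm rms}^2. \tag{11}$$

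By Assumption 3 and (3), the other two terms of (4a) have norms at most $\mu_k\sigma_{\theta,k}s_k$ and $\mu_k\beta\upsilon\sqrt L$. The triangle inequality yields (5), and Lemma 1 completes the proof. ∎

*Remark 1:* The attractor is a discontinuous function of the error. Squaring (4a) produces cross-moments between the two, which must then be estimated or neglected. The triangle inequality holds under arbitrary dependence, so these moments never arise. This is why the case $\beta>0$ takes no more work than the case $\beta=0$.

### C. Role of $P_{u,k}(i)$

Theorem 2 allows any sequence of update probabilities. The sequence used in [1, (61), (62)] depends on a threshold parameter $\kappa>0$. With $q\triangleq\mathrm{erf}(\kappa/\sqrt2)$, it is

$$P_{u,k}(i)=h_k\big(\mathrm E\{\widetilde{\boldsymbol w}_{k,i}^{\rm T}\boldsymbol R_k\widetilde{\boldsymbol w}_{k,i}\}\big),\qquad h_k(t)\triangleq(1-p_k)q+p_k\,\mathrm{erf}\left(\frac{\kappa}{\sqrt2}\sqrt{\frac{t+\sigma_{\theta,k}^2}{t+\sigma_{\theta,k}^2+\sigma_{g,k}^2}}\right). \tag{12}$$

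For this sequence, uniformity can be dropped at all step sizes but one.

**Theorem 3.** *Let $P_{u,k}(i)$ be given by (12), and let (9) hold at every instant $i$, not necessarily uniformly. If $\mu_k\ne2/q$ for all $k$, then both algorithms are mean-square stable. The conclusion can fail when $\mu_k=2/q$.*

*Proof:* The function $h_k$ is nondecreasing, satisfies $h_k(0)>0$, and tends to $q$ at infinity.

If $\mu_kq<2$, then $a_k(i)\in[\mu_kh_k(0),\mu_kq]$, so (9) is uniform at node $k$. The proof of Theorem 2 gives (5) at all such nodes, with the infimum in (10) restricted to them. If there are no such nodes, take $\rho=0$.

If $\mu_kq>2$, choose $t_k$ with $\mu_kh_k(t_k)\ge2$. Then (9) forces the argument of $h_k$ in (12) to stay below $t_k$, and so

$$\|\widetilde{\boldsymbol w}_{k,i}\|_{\rm rms}\le B_k\triangleq\sqrt{t_k/\lambda_{\min}(\boldsymbol R_k)}.$$

Since $0<a_k(i)<2$, the equality in (11) and the triangle inequality give $\|\widetilde{\boldsymbol\psi}_{k,i+1}\|_{\rm rms}\le B_k+D$.

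Thus (5) holds at every node once $D$ is enlarged, and Lemma 1 applies. For the last assertion, see Appendix A. ∎

### D. Some Insights

*Remark 2:* Since $\lambda_{\max}(\bar{\boldsymbol A}_k)\le\mathrm{Tr}(\bar{\boldsymbol A}_k)=1$, condition (9) implies (7). This recovers the joint range [1, (64)], which does not involve the input powers. Under (12), the conditions hold uniformly whenever $0<\mu_k<2/q$, and in particular whenever $0<\mu_k\le2$.

*Remark 3:* The steady-state formula [1, (53)] assumes that $\boldsymbol I-\mathcal F_\infty$ is invertible. Here $\mathcal F_\infty=\mathrm E\{\boldsymbol H\otimes\boldsymbol H\}$, and $\boldsymbol H$ has blocks $c_{m,k}(\boldsymbol I_L-a_m(\infty)\boldsymbol A_{m,i})$. Invertibility is automatic when $0<a_m(\infty)<2$ for all $m$.

To see this, let $\boldsymbol\Phi_i$ be a product of $i$ independent copies of $\boldsymbol H$. By (11) and Lemma 1 with $D=0$, we have $\|\boldsymbol\Phi_i\boldsymbol x\|_{\rm rms}=O(\rho^i)$ for each fixed $\boldsymbol x$. The Cauchy–Schwarz inequality gives $\mathcal F_\infty^{\,i}=\mathrm E\{\boldsymbol\Phi_i\otimes\boldsymbol\Phi_i\}=O(\rho^{2i})$. Hence the spectral radius of $\mathcal F_\infty$ is at most $\rho^2<1$.

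*Remark 4:* Theorem 2 extends to the proximal variants, whose stability is stated without proof in [1, Appendix B]. These variants omit the attractor from (4a) and soft-threshold the combined estimate instead. As in Nassif *et al.* [9], we view the proximal step as a bounded displacement. It moves each entry by at most $\mu_k\beta\max\{1,\upsilon\}$. The induction of Lemma 1 is therefore unchanged after $\beta\max\{1,\upsilon\}\sqrt L\,\max_k\mu_k$ is added to $D$.

## IV. Conclusion

In the error model of [1], the adaptation step shrinks the root-mean-square error by a fixed factor, up to a bounded addition, and the combination step preserves balls. These two facts prove the mean-square stability of D-NLMM and D-SNLMM over the whole step-size range, with the zero attractor retained. The same reasoning covers the mean behavior and the proximal variants. For the update probability of [1], uniformity in time is needed only at $\mu_k=2/\mathrm{erf}(\kappa/\sqrt2)$.

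## Appendix A: Divergence at $\mu_k=2/q$

Take $N=L=1$, $\beta=0$, $\sigma_\theta^2=1$, $\sigma_g^2=100$, $p=10^{-3}$ and $\mu=2/q$, with initial estimate zero. Let the regressors be independent symmetric signs, and let the background noise be white Gaussian and independent of them. Assumptions 1–3 hold. Moreover, $0<h(t)<q$ for all $t\ge0$, so (9) holds at every instant.

Put $y(i)\triangleq\mathrm E\{\widetilde w_i^2\}$. From (4),

$$y(i+1)=(1-a(i))^2y(i)+a(i)^2=y(i)+a(i)\big[a(i)-(2-a(i))\,y(i)\big]. \tag{A.1}$$

Let $\tau\triangleq\sqrt{(y(i)+1)/(y(i)+101)}<1$. Since erf is concave on $[0,\infty)$ and vanishes at zero, $\mathrm{erf}(\kappa\tau/\sqrt2)\ge\tau q\ge\tau^2q$. Hence (12) gives

$$2-a(i)\le2p(1-\tau^2)=\frac{0.2}{y(i)+101}. \tag{A.2}$$

It follows that $a(i)>1.99$ and $(2-a(i))\,y(i)\le0.2$. By (A.1), $y(i+1)\ge y(i)+3$ for every $i$, so the mean-square deviation tends to infinity. ∎
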